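# OPTIMALITY CONDITIONS FOR PROGRAMS CONSTRAINED BY A STRONGLY REGULAR COMPLEMENTARITY PROBLEM: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of Outrata's necessary optimality conditions for finite-dimensional mathematical programs constrained by a parameter-dependent nonlinear complementarity problem. As in the original theorem, the objective is locally Lipschitz, the set of admissible parameters is closed, and the complementarity problem is continuously differentiable and strongly regular at the solution. The multipliers are limits of residuals in a quadratic penalty problem, and a single tangent vector, supplied by the definition of strong regularity, shows that they are bounded. The proof needs no generalized differential calculus, no implicit function theorem and no theory of $P$-matrices.

## INTRODUCTION

In [9, Theorem 3.2] Outrata derived first-order necessary conditions for a mathematical program with equilibrium constraints (MPEC) whose equilibria solve a strongly regular nonlinear complementarity problem (NCP). Conditions of this type are now called M-stationarity. The available proofs of M-stationarity can be grouped roughly as follows:

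(i) The proof in [9] estimates the subdifferential of a value function by the coderivative of the solution map, and estimates this coderivative by a calculus rule of Mordukhovich. Strong regularity enters through two theorems of Robinson [10], the implicit function theorem and the characterization by a Schur complement. The latter is combined with the sign nonreversal property of $P$-matrices.

(ii) Ye and Ye [13] and Ye [12] obtain multiplier rules for variational inequality constraints from the calculus of limiting subdifferentials, under several constraint qualifications. Strong regularity is among those treated in [12].

(iii) Kanzow and Schwartz [4] use a quadratic penalty to derive enhanced Fritz John conditions for smooth data, and Ye and Zhang [14] extend these conditions to nonsmooth problems. Mehlitz [6] treats a Lipschitz objective and an abstract constraint by a penalty together with the subdifferential sum rule. To reach the theorem of [9] along these lines, one must still show that strong regularity excludes abnormal multipliers.

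(iv) Harder [3] gives an elementary proof for differentiable data under a weak constraint qualification. He takes a convex combination of the multipliers belonging to the branches of the feasible set. This step need not preserve membership in a nonconvex subdifferential, cf. Example 3.1.

Our aim is to prove the theorem of [9], under its original assumptions, from the definitions alone. The approach is closest to (iii). We move all constraints onto a separate copy of the variables, so that Fermat's rule applies to the objective and to each constraint set separately and no sum rule is needed. We then bound the approximate multipliers directly, by perturbing the linearized NCP in the direction of the multiplier itself. Abnormal multipliers therefore never arise. Finally, we write the sign conditions as continuous equations and inequalities, so that they pass to the limit without a case analysis.

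The two main devices are classical. Penalty proofs of multiplier rules go back to McShane [5] and to Mordukhovich's metric approximations [7]; see also [2]. The penalty with a copy of the variables is modelled on the proof of [11, Theorem 6.14]. The perturbation argument is a form of the elementary half of the coderivative criterion for Lipschitz behaviour [8], [11, Theorem 9.40], which was applied to strong regularity in [1]. Our contribution is to combine them so that the other tools listed above become unnecessary.

Section 1 contains the problem and the definitions. Section 2 establishes two properties of normals to the complementarity set. The theorem is proved in Section 3, where we also compare the argument with the earlier ones.

Our notation follows [9]. Components of a vector carry upper indices, $d_I$ is the subvector of $d$ with indices in $I$, and $A_I$, $A_{I,J}$ are the submatrices of $A$ with rows in $I$, or with rows in $I$ and columns in $J$. Vector inequalities are meant componentwise, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $N_\Omega$ for the normal cone of convex analysis (empty outside $\Omega$) and $T^0$ for the negative polar of a cone $T$.

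## 1. THE PROBLEM AND BASIC DEFINITIONS

Throughout, $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuously differentiable, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and $\omega\subset\mathbb R^n$ is nonempty and closed. In terms of the closed *complementarity set*

$$C:=\{(a,b)\in\mathbb R^m\times\mathbb R^m \mid a\ge0,\ b\ge0,\ \langle a,b\rangle=0\},$$

the NCP with parameter $x$ asks for $y$ such that

$$(y,F(x,y))\in C,\qquad\text{equivalently}\qquad 0\in F(x,y)+N_{\mathbb R^m_+}(y). \tag{1.1}$$

We study the MPEC

$$\text{minimize } f(x,y)\quad\text{subject to}\quad (y,F(x,y))\in C,\quad x\in\omega. \tag{1.2}$$

For a feasible point $\hat p=(\hat x,\hat y)$ put $\hat F:=F(\hat p)$, $B:=\nabla_yF(\hat p)$ and

$$L:=\{i\mid \hat y^i>0\},\qquad I_+:=\{i\mid \hat F^i>0\},\qquad I_0:=\{i\mid \hat y^i=\hat F^i=0\}.$$

These three sets partition $\{1,\dots,m\}$.

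**Definition 1.1** (Robinson [10]). The NCP (1.1) is *strongly regular* at $\hat p$, with constant $\kappa$, if there are neighborhoods $\mathcal W$ of $0$ and $\mathcal V$ of $\hat y$ such that for every $r\in\mathcal W$ the linearized problem

$$r\in \hat F+B(y-\hat y)+N_{\mathbb R^m_+}(y),\qquad\text{that is,}\qquad \big(y,\ \hat F+B(y-\hat y)-r\big)\in C, \tag{1.3}$$

has exactly one solution $y=\sigma(r)$ in $\mathcal V$, and $\sigma$ is Lipschitz on $\mathcal W$ with constant $\kappa$.

**Definition 1.2.** Let $u$ be a point of a set $A$. The *contingent cone* $T_A(u)$ consists of the limits of quotients $(u_k-u)/t_k$ with $u_k\in A$ and $t_k\downarrow0$. The *generalized normal cone* $K_A(u)$ consists of the limits of vectors $u_k^*\in T_A^0(u_k)$ with $u_k\in A$ and $u_k\to u$. The *Mordukhovich subdifferential* of $f$ at $p$ is

$$\partial^-f(p):=\{p^*\mid (p^*,-1)\in K_{\operatorname{epi}f}(p,f(p))\}.$$

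The only optimality principle we need is Fermat's rule, in two forms. Let $h$ be a differentiable function.

**(F1)** If $h$ has a local minimum relative to $A$ at $u\in A$, then $-\nabla h(u)\in T_A^0(u)$.

**(F2)** If $f+h$ has a local minimum at $p$ and $f$ has Lipschitz constant $\ell$ near $p$, then $p^*:=-\nabla h(p)$ satisfies $(p^*,-1)\in T^0_{\operatorname{epi}f}(p,f(p))$ and $\|p^*\|\le\ell$.

Statement (F1) follows by passing to the limit in $(h(u_k)-h(u))/t_k\ge0$. The inclusion in (F2) is (F1) for the function $(q,\alpha)\mapsto h(q)+\alpha$ on $\operatorname{epi}f$. The bound follows from $h(p+tp^*)-h(p)\ge-\ell t\|p^*\|$ on dividing by $t$ and letting $t\downarrow0$.

## 2. NORMALS TO THE COMPLEMENTARITY SET

In this section we consider a point $(a,b)\in C$ and vectors $v,z\in\mathbb R^m$ with $-(v,z)\in T_C^0(a,b)$, which means that

$$\langle v,d\rangle+\langle z,e\rangle\ge0\qquad\text{for all }(d,e)\in T_C(a,b). \tag{2.1}$$

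Testing (2.1) with coordinate directions gives the signs of $v$ and $z$.

**Lemma 2.1.** If (2.1) holds, then for every $i$

$$a^iv^i=0,\qquad b^iz^i=0,\qquad v^i\,|z^i|\ge0,\qquad |v^i|\,z^i\ge0. \tag{2.2}$$

*Proof.* If $b^i=0$, we may replace $a^i$ by any $t\ge0$ without leaving $C$. Then (2.1) gives $v^i(t-a^i)\ge0$ for all $t\ge0$, so $v^i\ge0$ and $a^iv^i=0$. If $b^i\ne0$, then $a^i=0$. Thus $a^iv^i=0$ in both cases, and by symmetry $b^iz^i=0$.

Consequently $z^i\neq0$ implies $b^i=0$ and hence $v^i\ge0$. This is the third relation, and the fourth follows by symmetry. □

One further tangent vector gives a bound on $z$. This is the only place where strong regularity is used.

**Lemma 2.2.** Let (1.1) be strongly regular at $\hat p$ with constant $\kappa$. For all $(a,b)\in C$ sufficiently close to $(\hat y,\hat F)$, condition (2.1) implies

$$\|z\|\le\kappa\,\|v+B^{\mathrm T}z\|. \tag{2.3}$$

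*Proof.* Put $r:=\hat F+B(a-\hat y)-b$, so that $a$ solves (1.3). For $(a,b)$ close to $(\hat y,\hat F)$ we have $a\in\mathcal V$ and $r\in\operatorname{int}\mathcal W$, whence $a=\sigma(r)$. For small $t>0$ let $a_t:=\sigma(r+tz)$. By Definition 1.1,

$$\big(a_t,\ b+B(a_t-a)-tz\big)\in C\qquad\text{and}\qquad\|a_t-a\|\le\kappa t\|z\|.$$

So $(a_t-a)/t$ has a cluster point $d$ as $t\downarrow0$, with $\|d\|\le\kappa\|z\|$ and $(d,Bd-z)\in T_C(a,b)$. Inserting this vector into (2.1), we obtain

$$\|z\|^2\le\langle v+B^{\mathrm T}z,\,d\rangle\le\kappa\,\|v+B^{\mathrm T}z\|\,\|z\|.\qquad\square$$

## 3. OPTIMALITY CONDITIONS

The following statement is [9, Theorem 3.2].

**Theorem 3.1.** Let $F$ be continuously differentiable, $f$ locally Lipschitz and $\omega$ closed. Let $\hat p=(\hat x,\hat y)$ be a local solution of (1.2) at which the NCP (1.1) is strongly regular. Then there are a set $\delta\subset I_0$, a vector $z_{L\cup\delta}$ and a pair $(x^*,y^*)\in\partial^-f(\hat p)$ such that

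$$0\in x^*-(\nabla_xF_{L\cup\delta}(\hat p))^{\mathrm T}z_{L\cup\delta}+K_\omega(\hat x) \tag{3.1}$$

and

$$\left.\begin{aligned}
(\nabla_yF_{L\cup\delta,L}(\hat p))^{\mathrm T}z_{L\cup\delta}&=y_L^*,\\
(\nabla_yF_{L\cup\delta,\delta}(\hat p))^{\mathrm T}z_{L\cup\delta}&\le y_\delta^*,\\
\big(y^{*i}-\langle\nabla_yF_{L\cup\delta,\{i\}}(\hat p),z_{L\cup\delta}\rangle\big)\,z^i&\ge0\quad\text{for }i\in\delta.
\end{aligned}\right\} \tag{3.2}$$

*Proof.* *Step 1: the penalty.* For $p=(x,y)$ put $G(p):=(x,y,F(p))$, and let $D:=\omega\times C$. Then $D$ is closed, and $p$ is feasible exactly when $G(p)\in D$. Choose a closed ball $\mathcal U$ centered at $\hat p$ on which $f$ has a Lipschitz constant $\ell$ and in which no feasible point has a smaller objective value than $\hat p$. For $k=1,2,\dots$ the function

$$\Psi_k(p,c):=f(p)+\|p-\hat p\|^2+\tfrac k2\,\|c-G(p)\|^2$$

is continuous and has compact level sets in $\mathcal U\times D$. It therefore attains its minimum over $\mathcal U\times D$, say at $p_k=(x_k,y_k)$, $c_k=(u_k,a_k,b_k)$, and

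$$\Psi_k(p_k,c_k)\le\Psi_k(\hat p,G(\hat p))=f(\hat p).$$

Since $f$ is bounded on $\mathcal U$, this gives $c_k-G(p_k)\to0$. Hence every cluster point $\bar p$ of $(p_k)$ is feasible and satisfies $f(\bar p)+\|\bar p-\hat p\|^2\le f(\hat p)\le f(\bar p)$. Thus $p_k\to\hat p$ and $c_k\to(\hat x,\hat y,\hat F)$. From now on $k$ is large, so that $p_k\in\operatorname{int}\mathcal U$.

*Step 2: Fermat's rule.* Put $(\xi_k,v_k,z_k):=k\,(c_k-G(p_k))\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$. Varying first $u$ alone and then $(a,b)$ alone in $c=(u,a,b)$, we get from (F1)

$$-\xi_k\in T_\omega^0(u_k),\qquad -(v_k,z_k)\in T_C^0(a_k,b_k). \tag{3.3}$$

Varying $p$ alone, we get from (F2) that the vector $p_k^*=(x_k^*,y_k^*)$ given by

$$\begin{aligned}
x_k^*&:=\xi_k+(\nabla_xF(p_k))^{\mathrm T}z_k-2(x_k-\hat x),\\
y_k^*&:=v_k+(\nabla_yF(p_k))^{\mathrm T}z_k-2(y_k-\hat y)
\end{aligned} \tag{3.4}$$

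satisfies

$$(p_k^*,-1)\in T^0_{\operatorname{epi}f}(p_k,f(p_k)),\qquad\|p_k^*\|\le\ell. \tag{3.5}$$

*Step 3: the limit.* By (3.3), Lemma 2.2 and the second line of (3.4),

$$\|z_k\|\le\kappa\|v_k+B^{\mathrm T}z_k\|\le\kappa\big(\ell+2\|y_k-\hat y\|+\|B-\nabla_yF(p_k)\|\,\|z_k\|\big).$$

As $\nabla_yF(p_k)\to B$, the sequence $(z_k)$ is bounded. By (3.4) and (3.5), so are $(\xi_k)$ and $(v_k)$. Along a subsequence, $(x_k^*,y_k^*,\xi_k,v_k,z_k)\to(x^*,y^*,\xi,v,z)$. Definition 1.2 and (3.3)–(3.5) yield

$$(x^*,y^*)\in\partial^-f(\hat p),\qquad -x^*+(\nabla_xF(\hat p))^{\mathrm T}z=-\xi\in K_\omega(\hat x),\qquad v=y^*-B^{\mathrm T}z. \tag{3.6}$$

By Lemma 2.1, the relations (2.2) hold for $(a_k,b_k,v_k,z_k)$. By continuity they hold for $(\hat y,\hat F,v,z)$.

*Step 4: the index set.* Let $\delta:=\{i\in I_0\mid z^i\ne0\}$. The second relation in (2.2) gives $z_{I_+}=0$, so $z$ vanishes outside $L\cup\delta$, and (3.1) follows from (3.6). The first, third and fourth relations in (2.2) give, in this order,

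$$v_L=0,\qquad v_\delta\ge0,\qquad v^iz^i=|v^i|\,z^i\ge0\quad\text{for }i\in\delta.$$

Since $v=y^*-B^{\mathrm T}z$, these are the three lines of (3.2). □

**Remark.** Passing to the limit in (2.3) shows that the multiplier constructed above also satisfies $\|z\|\le\kappa\|y^*\|$.

The next example illustrates the theorem and shows why the averaging in approach (iv) does not carry over as it stands to a Lipschitz objective.

**Example 3.1.** Let $n=m=1$, $\omega=\mathbb R$, $F(x,y)=y-x$ and

$$f(x,y)=2|x|-|2y-x|.$$

The NCP has the solution $y=\max\{x,0\}$, along which $f$ equals $|x|$. Hence $\hat p=(0,0)$ solves (1.2). The NCP is strongly regular there with $\sigma(r)=\max\{r,0\}$, and

$$\partial^-f(\hat p)=\big([-3,1]\times\{2\}\big)\cup\big([-1,3]\times\{-2\}\big).$$

The equations in (3.6) read $(x^*,y^*)=(-z,\,v+z)$. The conclusion of Theorem 3.1 holds with $v=z=1$, $(x^*,y^*)=(-1,2)$ and $\delta=\{1\}$.

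On the other hand, $(v,z)=(3,-1)$ is a Karush–Kuhn–Tucker multiplier for the branch $y\ge0$, $F=0$, and $(v,z)=(-3,1)$ is one for the branch $y=0$, $F\ge0$. Their only convex combination satisfying (2.2) is $(0,0)$. It corresponds to $(x^*,y^*)=(0,0)$, which does not belong to $\partial^-f(\hat p)$.

We finish with a comparison. The shortest earlier route to Theorem 3.1 known to us has three parts:

- a nonsmooth Fritz John rule, as in [6, 12, 14];
- the formula for $K_C$, as in [9, Lemma 2.1];
- the exclusion of abnormal multipliers, either by Robinson's matrix characterization and the sign nonreversal property, as in [9, Proposition 2.3], or by a stability theorem for the nonlinear problem together with the coderivative criterion.

Steps 1 and 2 above, which use only compactness and Fermat's rule, take the place of the first part. The second is reduced to Lemma 2.1, since the limiting cone of $C$ is never computed. The third is replaced by the single tangent vector of Lemma 2.2. We never solve the nonlinear problem (1.1) for a perturbed parameter, normalize the multipliers, or use any matrix theory.

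Several of the cited works allow weaker constraint qualifications than strong regularity. We do not reprove those results.

## 4. CONCLUSION

For a strongly regular NCP, the conditions of [9] follow from one penalized minimization and from testing the resulting normal vector with a few explicit tangents. The orthant matters only in Lemma 2.1 and Step 4. If (1.1) is replaced by a strongly regular variational inequality over a closed convex set $Y\subset\mathbb R^m$, one takes $C=\{(a,b)\mid -b\in N_Y(a)\}$. Lemma 2.2 and Steps 1–3 then give (3.6), with the inclusion $-(v,z)\in K_C(\hat y,\hat F)$ in place of (2.2). This is the known coderivative form of the optimality conditions, cf. [12].
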